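# Stochastic L-BFGS with a Constant Step Size: Lower Bounds Exponential in the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published complexity bounds for variance-reduced stochastic L-BFGS grow at least like $\kappa^{M}$, where $\kappa$ is the condition number and $M$ is the memory. Zhao, Haskell and Tan asked whether a finer analysis can match the complexity of SVRG. We show that it cannot. We consider their algorithm with a constant step size, a Hessian update period $\Upsilon\ge2$, and restarts from the last or a randomly sampled inner iterate. For fixed $M\ge3$ and $\Upsilon$ and large $\kappa$, every step size above $C\kappa^{1-M}$ diverges on some smooth strongly convex function of two variables, even with exact gradients and Hessians. The divergence is deterministic for the last iterate and holds in expectation for a sampled one. Under the best parameters, the worst-case iteration complexity therefore lies between $c\kappa^M\log(1/\epsilon)$ and $C\kappa^{M+2}\log(1/\epsilon)$. For large fixed $M$ and any given Hessian batch size, we also construct a single ridge regression problem on which every step size in $(0,1]$ either diverges in expectation or needs $\kappa^{\Omega(M)}$ iterations.

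## I. Introduction

Consider the strongly convex finite-sum problem
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$
The stochastic variance-reduced gradient method (SVRG) solves (1) to accuracy $\epsilon$ with $O((n+\kappa)\log(1/\epsilon))$ component gradients [2], [3]. Stochastic L-BFGS multiplies the SVRG direction by a matrix assembled from $M$ recent Hessian-vector products. It is often faster than SVRG in experiments, but its guarantees are much worse. We show that, in the worst case, this is a property of the algorithm and cannot be removed by better analysis.

### A. Related Works

Byrd *et al.* [5] proposed forming the L-BFGS pairs [4] from averaged iterates and subsampled Hessians. Moritz *et al.* [6] added variance reduction and proved linear convergence. Gower *et al.* [7] obtained dimension-free spectral bounds for a block version. Zhao, Haskell and Tan [1] stated the complexity
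$$O\big((n+\kappa\kappa_{\rm H})\,d\log(1/\epsilon)\big),\qquad \kappa_{\rm H}\approx(M+1)\kappa^{M+1},$$
where $\kappa_{\rm H}$ bounds the condition number of the L-BFGS matrices. A power of $\kappa$ that grows with the memory also appears in [8]. Other works avoid it by changing the method, through safeguards [9] or different preconditioners [10].

Arjevani and Shamir [11] showed that, under structural assumptions, second-order methods for (1) need essentially $n+\sqrt{n\kappa}\log(1/\epsilon)$ oracle calls. That bound does not separate stochastic L-BFGS from SVRG. We are not aware of an earlier lower bound for this algorithm whose exponent grows with $M$.

We borrow two general ideas. Designing a quasi-Newton trajectory first and fitting a function to it afterwards is the approach of the nonconvex BFGS counterexamples [12], [13]. Modifying a function near its query points, so that its Hessians there are uninformative, is used in [11].

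### B. Motivations and Main Contributions

Section VIII of [1] asks for a complexity bound at least as good as that of SVRG. It attributes $\kappa_{\rm H}$ to the uniform spectral bound and suggests that a bound adapted to the trajectory could remove it.

An arbitrary list of bad correction pairs does not settle this question, because the algorithm chooses its own steps. A large eigenvalue attracts the next step, and the resulting pair tends to erase that eigenvalue. A lower bound must overcome this self-correction indefinitely. Our contributions are as follows. They hold under Assumption 2 below, with $M$ and $\Upsilon$ fixed.

1) We show that the *delay caused by averaging the iterates* defeats the self-correction. For $M\ge3$, every step size above $C\kappa^{1-M}$ diverges on some instance (Theorem 1).

2) We determine the *worst-case iteration complexity up to a factor $O(\kappa^2)$* (Theorem 2). For the values $M=\Upsilon=10$ used in [1], it is $\Omega(\kappa^{10}\log(1/\epsilon))$.

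3) We show that an exponent proportional to $M$ persists *for ridge regression*, in expectation, even if the step size in $(0,1]$ is tuned to the instance (Theorem 3).

The averaged restarts of [1] (options II and IV) and the period $\Upsilon=1$ are not covered.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $f^*$ for the minimum of $f$. For $a,b\in\mathbb R^2$, let $a\wedge b=a_1b_2-a_2b_1$. For unit vectors, $|a\wedge b|$ is the sine of the angle between their lines, and it satisfies the triangle inequality. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on $M$ and $\Upsilon$.

### B. Assumptions

**Assumption 1.** Each $f_i$ is twice differentiable, and $\mu I\preceq\nabla^2f_i\preceq L_iI$ with $0<\mu\le L_i\le L$.

In Sections IV and V we put $\kappa=L/\mu$. We write $\bar L$ for the mean of the $L_i$.

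## III. Algorithm

We recall Algorithm 1 of [1], run without its stopping test. The inner steps are numbered consecutively, and each outer iteration $s$ consists of $m$ of them:
$$x_{t+1}=x_t-\eta H_rv_t,\qquad v_t=\nabla f_{\mathcal B_t}(x_t)-\nabla f_{\mathcal B_t}(x^s)+\nabla f(x^s).$$
Here $x^s$ is the starting point of the current outer iteration. The batch $\mathcal B_t$ consists of $b$ independent indices, drawn with probabilities proportional to $L_i$, and $f_{\mathcal B}=b^{-1}\sum_{i\in\mathcal B}(\bar L/L_i)f_i$.

Initially $H_0=I$ and $\bar x_0=0$. After the step with index $t=r\Upsilon>0$, the algorithm forms the average $\bar x_r$ of $x_{t-\Upsilon+1},\dots,x_t$. It draws a set $\mathcal T_r$ of $b_{\rm H}$ indices uniformly without replacement and sets
$$s_r=\bar x_r-\bar x_{r-1},\qquad y_r=\frac1{b_{\rm H}}\sum_{i\in\mathcal T_r}\nabla^2f_i(\bar x_r)\,s_r .$$
Let $r_0=\max\{1,r-M+1\}$. The matrix $H_r$ is obtained from $(s_r^Ty_r/\|y_r\|^2)I$ by applying, for $i=r_0,\dots,r$, the BFGS update
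$$H\leftarrow\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\frac{s_is_i^T}{s_i^Ty_i}. \tag{2}$$
This is the matrix applied by the two-loop recursion. A pair with $s_r=0$ is skipped.

**Assumption 2.** The period satisfies $\Upsilon\ge2$. The point $x^{s+1}$ is one of the $m$ inner iterates of outer iteration $s$. Its index is drawn independently of everything else and is the last index with probability at least $1/m$.

This covers the last-iterate rule used in practice, uniform sampling (option I of [1]), and geometric sampling (option III). Let $\mathcal L_t$ be the event that every restart up to time $t$ selects the last iterate. Since $m\le2^m$,
$$\mathbb P(\mathcal L_t)\ge2^{-t}. \tag{3}$$

*Remark 1.* Across a restart, the averaging formula in [1] counts the boundary point twice. We only use that, on $\mathcal L_t$, the point $\bar x_r$ is a deterministic convex combination of $x_{t-\Upsilon+1},\dots,x_t$ with weight at least $1/\Upsilon$ on $x_t$. Both conventions have this property.

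## IV. Divergence Analysis

### A. Definitions

We work in the plane and on the events $\mathcal L_t$. In our instances the minimizer is $0$, and $\nabla f(x_t)=\beta x_t$ for some $\beta>0$.

*Period* $r\ge1$ consists of the $\Upsilon$ steps that use $H_r$. It starts at $z_r=x_{r\Upsilon+1}$. Split its displacement into
$$p_r=\bar x_{r+1}-z_r,\qquad q_r=z_{r+1}-\bar x_{r+1},$$
and put $q_0=z_1-\bar x_1$. Then
$$s_{r+1}=q_{r-1}+p_r. \tag{4}$$
Thus $s_{r+1}$ contains a contribution from the older matrix $H_{r-1}$. This is the delay that we exploit.

Let $e_r=s_r/\|s_r\|$, and let $u_r$ be a unit vector orthogonal to $y_r$. Define
$$g_r=\eta\beta\,\frac{s_r^Ty_r}{\|y_r\|^2},\qquad \delta_r=|e_r\wedge u_r|,\qquad \lambda_r=\operatorname{tr}(\eta\beta H_r),$$
$$\phi_r=|e_r\wedge e_{r+1}|,\qquad G_r=\frac{|u_r\wedge e_{r+1}|}{\delta_r},\qquad \tau_r=|e_r\wedge q_{r-1}|.$$
We call $G_r$ the *gain* of pair $r$, and put $\Pi_r=\prod_{j=r_0}^{r-1}G_j^2$. The triangle inequality gives
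$$|G_r-1|\le\phi_r/\delta_r\le G_r+1. \tag{5}$$

**Definition 1.** Period $r$ is *aligned* if $|e_r\wedge z_r|\le10^{-3}\|z_r\|$ and, at each of its steps, $v_t$ makes an angle of at most $5^\circ$ with $x_t$ and $\frac12\le\|v_t\|/(\beta\|x_t\|)\le4$. Given a small $\zeta>0$, an aligned period is

- a *kick* if $\frac12\le\delta_r\le\frac34$ and $\lambda_r\le\zeta$;
- a *slow amplifier* if $\delta_r\le\zeta$ and $\lambda_r\le\zeta$;
- a *fast amplifier* if $\delta_r\le\zeta$ and $\lambda_r\ge1/\zeta$.

In such periods we orient $e_r$ and $u_r$ to have positive inner product with $z_r$.

### B. Preliminary Lemmas

The following lemmas are proved in Appendices A–C.

**Lemma 1** (Planar form of $H_r$). *We have $\eta\beta H_r=\delta_r^{-2}(V_ru_ru_r^T+g_re_re_r^T)$, where*
$$V_r=g_r\Pi_r+\sum_{i=r_0}^{r-1}g_i\frac{\phi_i^2}{\delta_i^2}\prod_{j=i+1}^{r-1}G_j^2. \tag{6}$$

In particular, $\lambda_r=(V_r+g_r)/\delta_r^2$, and $V_r$ does not depend on $u_r$. When the gains are positive, we rewrite (6) as
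$$V_r=\Pi_r\Big(g_r+\sum_{i=r_0}^{r-1}w_i\prod_{j=r_0}^{i-1}G_j^{-2}\Big),\qquad w_i=\frac{g_i\phi_i^2}{\delta_i^2G_i^2}\le g_i(1+G_i^{-1})^2. \tag{7}$$

**Lemma 2** (One period). *Let $\zeta$ be small enough in terms of $\Upsilon$. The constants below depend only on $\Upsilon$.*

*(a) In a kick or a slow amplifier, each step has length at most $4\lambda_r\|x_t\|$ and makes an angle of at most $50^\circ$ with $-z_r$. Moreover, $\|p_r\|\asymp\|q_r\|\asymp\lambda_r\|z_r\|$. In a kick,*
$$|e_r\wedge p_r|\asymp|e_r\wedge q_r|\asymp V_r\|z_r\|,$$
*and $-p_r$ lies on the same side of $e_r$ as $u_r$.*

*(b) In a fast amplifier, each step multiplies $\|x_t\|$ by a factor in $[\lambda_r/3,5\lambda_r]$ and leaves $|e_r\wedge x_{t+1}|\le2\zeta\|x_{t+1}\|$. Moreover,*
$$\|p_r\|\asymp\|\bar x_{r+1}\|\asymp\lambda_r^{\Upsilon-1}\|z_r\|,\qquad \|q_r\|\asymp\|z_{r+1}\|.$$

*(c) Every amplifier satisfies $\tau_{r+1}=(G_r+O(1))\,\delta_r\|q_r\|$. If it follows a kick or an amplifier of the same speed, then*
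$$\|s_{r+1}\|\asymp\|q_{r-1}\|+\|p_r\|,\qquad G_r=\frac{\tau_r}{\delta_r\|s_{r+1}\|}+O(1). \tag{8}$$
*If it is also slow, and $u_r$ and $-q_{r-1}$ lie on weakly opposite sides of $e_r$, then*
$$G_r\ge\max\{\tau_r/\delta_r,\ \|q_{r-1}\|\}\,/\,\|s_{r+1}\|. \tag{9}$$

For a kick with $\|p_r\|\le\|q_{r-1}\|/2$, equation (4) and the triangle inequality also give
$$\phi_r\le\frac{2(\tau_r+\|p_r\|)}{\|q_{r-1}\|},\qquad \big|\tau_{r+1}-|e_r\wedge q_r|\big|\le\phi_r\|q_r\|. \tag{10}$$

**Lemma 3** (Realization). *(a) Given $s_r\ne0$, any $g_r>0$ and any unit vector $u_r$ with $\delta_r>0$ are produced by $y_r=A_rs_r$, for a symmetric $A_r$ with spectrum in $(\eta\beta/g_r)[\delta_r^2/2,\,2]$.*

*(b) Let $\mathcal X\subset\mathbb R^2$ have no accumulation point, and let $\xi_r$ be distinct points of $\mathcal X$. Suppose that $\beta I$ and the symmetric matrices $A_r$ have spectra in $[2\mu,L/2]$. Then there is $f\in C^\infty(\mathbb R^2)$ with $\mu I\preceq\nabla^2f\preceq LI$ and $\nabla^2f(\xi_r)=A_r$ whose values and gradients on $\mathcal X$ are those of $\beta\|x\|^2/2$.*

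### C. Main Result

**Theorem 1.** *Let $M\ge3$ and let Assumption 2 hold. There is $C=C(M,\Upsilon)$ with the following property. If $\kappa=L/\mu\ge C$ and $\eta\ge C\kappa^{1-M}$, then for any $n,b,b_{\rm H},m$ there are $x^0\in\mathbb R^2$ and $f\in C^\infty(\mathbb R^2)$, with $\mu I\preceq\nabla^2f\preceq LI$, such that the algorithm applied to $f_1=\dots=f_n=f$ satisfies*
$$\mathbb E[f(x^s)-f^*]\to\infty .$$
*Under the last-iterate rule the run is deterministic, and $\liminf_t2^{-t}\|x_t\|>0$.*

The construction repeats one kick followed by $M-2$ amplifiers. The kick adds a small transversal displacement. Through (4), this displacement turns each of the next $M-2$ vectors $s_r$ away from the dominant eigenvector that it would otherwise erase. The gains are raised gradually, so that a pair entering the memory is balanced by one leaving it.

*Proof.* Since the components are equal, all gradients and Hessians are exact. By (3), it suffices to prove the last assertion for a function with minimizer $0$.

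If $\eta\ge3$, take $f=\beta\|x\|^2/2$, with $\beta\in[\mu,L]$ such that $z_1,s_1\ne0$. Then $H_r=I/\beta$ for $r\ge1$, and each later step multiplies $x_t$ by $1-\eta$. Now let $\eta<3$. We first run the iteration with $v_t=\beta x_t$, choosing $g_r$ and $u_r$ freely, and construct $f$ at the end.

*Step 1: the schedule.* Fix $\zeta$ small in terms of $M$ and $\Upsilon$. We then take $\theta>0$ small and an integer $N\ge N_0$ large. In Steps 1–3, implied constants may depend on $\zeta$, but not on $\theta$, $N$ or the time. Put $J=M-2$ and
$$K_k=2^{\min\{k,N\}},\qquad \delta=\theta2^{-N},\qquad g=\delta^24^{-NJ},\qquad \ell_k=\begin{cases}\zeta^24^{J(k-N)},&k\le N,\\ 1/\zeta,&k>N.\end{cases}$$
Then
$$\ell_k\asymp gK_k^{2J}/\delta^2,\qquad \ell_{k+1}\asymp\ell_k,\qquad K_k\delta\le\theta. \tag{11}$$

Fix $z_1\ne0$, and choose $\delta_1=1$ and $g_1=\ell_0$. Then $\eta\beta H_1=\ell_0I$, and all iterates up to $z_2$ lie on one line through $0$. Step 4 ensures that $s_1,s_2\neq0$. Hence $G_1=1$, $w_1=\tau_2=0$ and $\|q_1\|\asymp\ell_0\|z_2\|$.

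Label the index $r=2+k(M-1)+j$ by $(k,j)$, where $k\ge0$ and $0\le j\le J$. We call $k$ the *sweep*.

For $j=0$ we prescribe a kick. With $r_1=\max\{1,r-M+2\}$, the number
$$W_r=g\prod_{l=r_1}^{r-1}G_l^2+\sum_{i=r_1}^{r-1}g_i\frac{\phi_i^2}{\delta_i^2}\prod_{l=i+1}^{r-1}G_l^2$$
is already determined. Choose
$$\delta_r=1/\sqrt2,\qquad g_r=K_k\sqrt{(W_r+g)\ell_k}\,/\,\Pi_r. \tag{12}$$

For $j\ge1$ we prescribe an amplifier. Choose
$$g_r=g,\qquad \delta_r=\sqrt{(V_r+g)/\ell_k}, \tag{13}$$
so that $\lambda_r=\ell_k$. If $k\le N$, place $u_r$ on the side required for (9).

We prove the following properties by induction in time.

- **(H1)** Each period is of its prescribed type in the sense of Definition 1.
- **(H2)** Each amplifier has $G_r\ge c_0$, where $c_0>0$ depends only on $\Upsilon$.
- **(H3)** Each kick satisfies
$$g_r\ge\max\{g,w_{r_0}\},\qquad \lambda_r\le\ell_k,\qquad w_r\le\min\{W_r,\ gG_{r-1}^2\},$$
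and both $G_r$ and $\tau_{r+1}/|e_r\wedge q_r|$ lie in $[\frac12,\frac32]$.

Step 2 derives estimates that are valid as long as these properties hold. Step 3 uses the estimates to continue the induction.

*Step 2: the gains.* All earlier gains are bounded below, so earlier amplifiers have $w_i\lesssim g$. The memory of an amplifier contains exactly one kick $i$, and it also contains pair $i-1$. The term of that kick in the bracket of (7) is therefore $O(w_i/G_{i-1}^2)=O(g)$. In the memory of a kick, the only possible earlier kick is $r_0$. It follows that
$$V_r\asymp V_r+g_r\asymp g_r\Pi_r,\qquad\text{and, at a kick,}\quad W_r\asymp W_r+g\asymp g\Pi_r. \tag{14}$$

We claim that
$$G_{(k,j)}\asymp K_k\qquad(1\le j\le J). \tag{15}$$

Let $r=(k,1)$. Then $V_r=G_{r-1}^2(W_{r-1}+w_{r-1})$ lies in $[W_{r-1}/4,\,5W_{r-1}]$. By (12) and (13),
$$\frac{K_k}3\le\frac{g_{r-1}\Pi_{r-1}}{\delta_r\ell_k}\le2K_k. \tag{16}$$
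Lemma 2 and (H3) give $\tau_r\asymp V_{r-1}\|z_r\|$ and $\|s_{r+1}\|\asymp\ell_k\|z_r\|$. Hence (8), (14) and (16) show that $G_r$ is a quantity of order $K_k$ plus $O(1)$.

If $k\le N$, the estimates of $\tau_r$ and $\|s_{r+1}\|$ have constants depending only on $\Upsilon$. Since $V_{r-1}\ge g_{r-1}\Pi_{r-1}$, inequalities (9) and (16) give $G_r\ge c_0K_k$, with $c_0$ independent of the constants in (14). If $k>N$, then $K_k=2^N$ absorbs the $O(1)$ term. This proves (15) and (H2) for $j=1$.

Now let $r=(k,j)$ with $j\ge2$. Periods $r-1$ and $r$ have the same value of $\lambda$, so $\|q_{r-1}\|\asymp\|s_{r+1}\|$. For $k\le N$, the constants here depend only on $\Upsilon$, and (9) gives $G_r\ge c_0$. By (13) and (14),
$$\frac{\delta_r}{\delta_{r-1}}\asymp\Big(\frac{\Pi_r}{\Pi_{r-1}}\Big)^{1/2}=\frac{G_{(k,j-1)}}{G_{(k-1,j-1)}}\asymp1,$$
where the denominator is read as $1$ if $k=0$. Lemma 2(c) now gives
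$$G_r=(G_{r-1}+O(1))\,\frac{\delta_{r-1}\|q_{r-1}\|}{\delta_r\|s_{r+1}\|}+O(1).$$
This proves the upper bound in (15), and the lower bound once $K_k$ exceeds a constant. For smaller $K_k$ we have $k\le N$ if $N_0$ is large, and the lower bound follows from $G_r\ge c_0$.

The constants for position $j$ depend only on (14) and on those for position $j-1$. They are therefore uniform in $k$, and (15) follows. For $k>N$, (15) implies (H2).

Combining (11)–(15) with (5), we obtain $\Pi_r\asymp K_k^{2J}$ and
$$\delta_r\asymp\delta,\qquad \phi_r\lesssim K_k\delta\qquad\text{for amplifiers}. \tag{17}$$

*Step 3: continuation.* Consider the next kick $r=(k,0)$. The estimates for the earlier gains and (12) give $g_r\asymp gK_k/\delta$. The previous kick, if there is one, has $w_{r_0}\lesssim\theta^2g_r$ by (18) below. So $g_r\ge\max\{g,w_{r_0}\}$ for small $\theta$, and (14) gives
$$\lambda_r\asymp V_r\asymp K_k\delta\,\ell_k .$$
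In particular, $\lambda_r\le\min\{\ell_k,\zeta\}$. Lemma 2 gives $\|q_{r-1}\|\asymp\ell_k\|z_r\|$ and $\tau_r+\|p_r\|\lesssim K_k\delta\|q_{r-1}\|$. By (10) and (5),
$$\phi_r\lesssim K_k\delta\le\theta,\qquad G_r=1+O(\theta),\qquad w_r\lesssim g_r(K_k\delta)^2\lesssim\theta gK_k^2. \tag{18}$$
Both $W_r$ and $gG_{r-1}^2$ are $\gtrsim gK_k^2$, and $|e_r\wedge q_r|\asymp\|q_r\|$. Thus (H3) holds for small $\theta$. By (17), the amplifiers have $\delta_r\le\zeta$.

It remains to check alignment, which involves only earlier periods. Through sweep $N$, the total displacement from $z_1$ is at most $10M\Upsilon\zeta^2\|z_1\|$. The line of $e_r$ turns by a total angle $\lesssim\sum_{k\le N}K_k\delta\le2\theta$. Afterwards, each fast amplifier restores alignment to within $2\zeta$, by Lemma 2(b). Before the next fast amplifier, the lines of $e_r$ and $z_r$ turn by only $O(\theta)$. This proves (H1) and completes the induction.

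In every sweep $k>N$, at least half of the steps multiply $\|x_t\|$ by at least $1/(3\zeta)\ge8$. The others multiply it by at least $1/2$. Hence $\liminf_t2^{-t}\|x_t\|>0$.

*Step 4: the function.* Fix $\theta$ and $N_0$, and let $N\ge N_0$ be the least integer with $g\le\eta$. Since $g=\theta^24^{-N(M-1)}$ and $\eta<3$,
$$g\asymp\eta,\qquad \delta^2\asymp\eta^{1/(M-1)}.$$
All pairs satisfy $g\lesssim g_r\lesssim g\,\delta_r^2/\delta^2$. By Lemma 3(a), they are produced by matrices $A_r$ with spectra in $\beta[c_1\eta^{1/(M-1)},C_1]$, and we may assume that this interval contains $\beta$. If $C$ is large, the interval lies in $[2\mu,L/2]$ for every $\beta\in[L/(4C_1),L/(2C_1)]$.

The points $\bar x_r$ with $r\ge2$ are distinct. Before the first fast amplifier, they stay close to $z_1$, and $z_1^T\bar x_r$ decreases strictly by Lemma 2(a). From then on, $\|\bar x_r\|$ at least doubles at each update, by Lemma 2(a) and (b). The iterates and the averages tend to infinity, so they have no accumulation point.

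The trajectory from $z_1$ onwards does not depend on $\beta$. Put $x^0=(1-\eta\beta)^{-\Upsilon-1}z_1$. Then $\bar x_1$ equals $z_1$ times a nonconstant rational function of $\beta$. For all but countably many $\beta$, the point $x^0$ is defined, and $\bar x_1$ differs from $0$ and from every later average. Choose such a $\beta$, and apply Lemma 3(b) to the set consisting of $0$, the iterates and the averages. On the resulting function, the algorithm follows the prescribed trajectory. ∎

## V. Complexity Analysis

Normalize $L=1$, and fix $n$ and a restart rule that satisfies Assumption 2. For given $(\eta,m,b,b_{\rm H})$, let $s_\epsilon$ be the least index such that
$$\mathbb E[f(x^s)-f^*]\le\epsilon\,(f(x^0)-f^*)\qquad\text{for all }s\ge s_\epsilon,$$
for every starting point and every problem satisfying Assumption 1. Let $T^*(\epsilon)$ be the infimum of $ms_\epsilon$ over these four parameters.

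**Theorem 2.** *Let $M\ge3$ and let Assumption 2 hold. For $\kappa\ge C$ and $\epsilon\le1/2$,*
$$c\,\kappa^M\log(1/\epsilon)\le T^*(\epsilon)\le C\kappa^{M+2}\log(1/\epsilon),$$
*where $c,C>0$ depend only on $M$ and $\Upsilon$.*

*Proof.* If $s_\epsilon$ is finite, Theorem 1 forces $\eta\lesssim\kappa^{1-M}$. Run the algorithm for $T=ms_\epsilon$ steps with gradient $2\mu x$ and with every sampled Hessian equal to $I/2$. Over all restart choices, only finitely many iterates and averages can occur. Lemma 3(b) therefore realizes all these runs by one function. Each step multiplies the iterate by a scalar of at least $1-4\eta\mu$. Hence $(1-4\eta\mu)^{2T}\le\epsilon$, which gives the lower bound.

For the upper bound we use [1, Lemma 4]. For $\kappa\ge2$ it implies $\gamma I\preceq H_r\preceq\Gamma I$, with
$$\gamma=\frac1{(M+1)L},\qquad \Gamma=\frac{2\kappa^M}\mu .$$
Choose $m=\Upsilon$ and $\eta=1/(2m\Gamma L)$. Write $\|v\|_t^2=v^TH_rv$, where $H_r$ is the matrix used at step $t$. Smoothness gives
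$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|_t^2-\frac\eta4\|v_t\|_t^2+\frac\eta2\|v_t-\nabla f(x_t)\|_t^2 .$$
The Hessians of $f$ and $f_{\mathcal B_t}$ both lie between $0$ and $LI$. Therefore
$$\|v_t-\nabla f(x_t)\|_t^2\le\Gamma L^2\|x_t-x^s\|^2\le\frac1{4m}\sum_{j=sm}^{t-1}\|v_j\|_j^2 .$$
When we sum within an outer iteration, these errors are absorbed by the terms $-\frac\eta4\|v_j\|_j^2$. Keeping only the first gradient term shows that every inner iterate has error at most $(1-\eta\gamma\mu)(f(x^s)-f^*)$. Finally, $\eta\gamma\mu\asymp\kappa^{-M-2}$. ∎

*Remark 2.* Each inner step uses at least one component gradient. Theorem 2 therefore excludes any bound of the form $\operatorname{poly}(n,\kappa)\log(1/\epsilon)$ whose degree is independent of $M$. It also shows that the term $\kappa\kappa_{\rm H}$ in [1] cannot be lowered by more than a factor $O(\kappa^2)$.

## VI. Ridge Regression

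The function in Theorem 1 depends on $\eta$, and its Hessian varies rapidly. We now remove both features by letting Hessian subsampling supply the kicks and amplifiers. Let
$$f_i(x)=\tfrac12(a_i^Tx)^2+\tfrac\mu2\|x\|^2,\qquad L_i=\|a_i\|^2+\mu .$$
As in [1], the condition number is now $\kappa=\bar L/\mu$.

Given a large integer $R$, put $\mu=R^{-100}$ and $\Phi=R^{-17}$. Form a list of $4R^{10}$ angles, consisting of

- $2R^{10}$ equally spaced angles in $[0,\pi)$;
- $R^{10}$ equally spaced angles in $[-\Phi,\Phi]$;
- the angles of the second group shifted by $\pi/2$.

For each listed $\vartheta$ and each integer $i$ with $1\le2^i\le R^{53}$, include the feature
$$\sqrt{b_{\rm H}\mu2^i}\,(\cos\vartheta,\sin\vartheta).$$
Let $n_1$ be the number of these features. Add zero features until $n=b_{\rm H}Rn_1$, and start from $x^0=(1,0)$.

The set of feature lines is invariant under a quarter turn. Hence $\nabla^2f=\beta I$ with $\bar L/2\le\beta\le\bar L$. For large $R$,
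$$n\le b_{\rm H}R^{12},\qquad R^{51}\le\kappa\le R^{53}.$$

**Theorem 3.** *Let $M\ge6$, let Assumption 2 hold, and let $R\ge R_0(M,\Upsilon)$. Put $D=\lfloor(M-6)/55\rfloor$. On the problem above, the following statements hold for all $b$, $m$ and $\eta\in(0,1]$.*

*(a) If $\eta\beta/\mu\ge R^{6-M}$, then $\mathbb E[f(x^s)-f^*]\to\infty$.*

*(b) Otherwise, with probability at least $1/2$, every iterate with $t\le R^D/(8M+8)$ satisfies $f(x_t)-f^*\ge\frac14(f(x^0)-f^*)$.*

The proof is in Appendix D.

*Remark 3.* On this one instance, every step size in $(0,1]$ that converges in expectation needs $\Omega(\kappa^{D/53})$ steps to reduce the expected error by a factor of ten. The exponent is proportional to $M$, although the constant is very small and we have not optimized it. Part (a) is driven by rare events. It excludes guarantees in expectation, which is the form of the bounds in [1], [6], [7], but it does not assert almost sure divergence.

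## VII. Future Work and an Open Problem

Averaged restarts add a backward displacement to (4), and for $\Upsilon=1$ the term $p_r$ vanishes. These cases need different schedules. It would also be useful to close the gap of $\kappa^2$ in Theorem 2.

The main remaining problem concerns typical runs on quadratics. Is the high-probability complexity of the algorithm on ridge regression bounded by a polynomial in $n$ and $\kappa$ whose degree does not depend on $M$? Theorem 3 shows that such a bound cannot be derived from linear convergence of the expected error.

## Appendix A: Proof of Lemma 1

Let $e_i^\perp$ be a unit vector orthogonal to $e_i$. The matrix $I-s_iy_i^T/(s_i^Ty_i)$ annihilates $e_i$ and fixes $u_i$, so it equals $\pm u_i(e_i^\perp)^T/\delta_i$. Since $\delta_i$ is the cosine of the angle between $s_i$ and $y_i$,
$$\eta\beta\,\frac{s_is_i^T}{s_i^Ty_i}=\frac{g_i}{\delta_i^2}\,e_ie_i^T .$$
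Thus (2) maps $\eta\beta H$ to $\delta_i^{-2}(Vu_iu_i^T+g_ie_ie_i^T)$, where $V=\eta\beta\,(e_i^\perp)^THe_i^\perp$. The corresponding number for the next update is $G_i^2V+g_i\phi_i^2/\delta_i^2$. Iterating from $V=g_r$ gives (6). ∎

## Appendix B: Proof of Lemma 2

Let $\Delta_1,\dots,\Delta_\Upsilon$ be the steps of the period. By Remark 1,
$$p_r=\sum_j\omega_j\Delta_j,\qquad q_r=\sum_j(1-\omega_j)\Delta_j,$$
where $0\le\omega_j\le1$, $\omega_{\Upsilon-1}\ge1/\Upsilon$ and $\omega_\Upsilon=0$. By Lemma 1, the step from $x_t$ is
$$-\alpha u_r-\alpha'e_r,\qquad \alpha=\frac{V_r\,u_r^Tv_t}{\beta\delta_r^2},\quad \alpha'=\frac{g_r\,e_r^Tv_t}{\beta\delta_r^2}. \tag{19}$$

(a) A step has length at most $\lambda_r\|v_t\|/\beta\le4\lambda_r\|x_t\|$. The iterates therefore stay within $O(\zeta)\|z_r\|$ of $z_r$. Both $u_r$ and $e_r$ are within $50^\circ$ of $z_r$, and hence within $56^\circ$ of $v_t$. So $\alpha\asymp V_r\|z_r\|/\delta_r^2$ and $\alpha'\asymp g_r\|z_r\|/\delta_r^2$, and both are positive. Summing (19) with the weights above proves (a).

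(b) Suppose that $x_t$ is within sine $10^{-3}$ of the line of $e_r$. Then $\alpha$ and $\alpha'$ have the same sign, and the step has length between $0.49\lambda_r\|x_t\|$ and $4\lambda_r\|x_t\|$. Its line is within sine $\delta_r$ of that of $e_r$. This gives the stated growth and the bound $2\zeta$, so the argument applies again at the next step. The step lengths grow by factors of order $\lambda_r\ge1/\zeta$. Consequently $\Delta_{\Upsilon-1}$ dominates $p_r$ and $\bar x_{r+1}$, while $\Delta_\Upsilon$ dominates $q_r$ and $z_{r+1}$.

(c) By (19) and parts (a) and (b), every amplifier satisfies
$$|u_r\wedge p_r|\lesssim\delta_r\|p_r\|,\qquad |u_r\wedge q_r|\lesssim\delta_r\|q_r\|.$$
The second inequality gives the formula for $\tau_{r+1}$.

There is no cancellation in (4). In the slow case, $q_{r-1}$ and $p_r$ make an acute angle. In the fast case, $\|q_{r-1}\|\lesssim\|z_r\|\lesssim\zeta\|p_r\|$. Since $|u_r\wedge q_{r-1}|$ differs from $\tau_r$ by at most $\delta_r\|q_{r-1}\|$, we obtain (8).

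Under the side condition, $u_r\wedge(-q_{r-1})$ and $u_r\wedge e_r$ have the same sign. Since $-p_r$ is a positive combination of $u_r$ and $e_r$, we get $|u_r\wedge s_{r+1}|\ge|u_r\wedge q_{r-1}|$. The angle between $u_r$ and $-q_{r-1}$ is acute, and it is the sum of their angles with $e_r$. This proves (9). ∎

## Appendix C: Proof of Lemma 3

(a) Take $A_r=(\eta\beta/g_r)(2I-u_ru_r^T-e_re_r^T)$. Then $A_rs_r$ is $\eta\beta/g_r$ times the projection of $s_r$ onto the line orthogonal to $u_r$, which gives the prescribed $g_r$ and $u_r$. The eigenvalues of $A_r$ are $(\eta\beta/g_r)(1\pm\sqrt{1-\delta_r^2})$.

(b) Choose disjoint closed balls of radii $\rho_r\le1$ centered at the $\xi_r$, containing no other point of $\mathcal X$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. On the $r$-th ball, with $h=x-\xi_r$, add to $\beta\|x\|^2/2$ the function
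$$\tfrac12\,\chi\big(\sigma\log(\|h\|/\rho_r)\big)\,h^T(A_r-\beta I)h .$$
This function is smooth, and it vanishes together with its gradient at $h=0$. The resulting Hessian is $(1-\chi)\beta I+\chi A_r+O(\sigma L)$, with an absolute constant, and it equals $A_r$ at $\xi_r$. Take $\sigma$ to be a sufficiently small multiple of $\mu/L$. ∎

## Appendix D: Proof of Theorem 3

Put $\nu=\eta\beta/\mu$. The notation $o(1)$ refers to $R\to\infty$, uniformly in $\eta$, $b$, $b_{\rm H}$, $m$ and the time. A Hessian batch contains a nonzero feature with probability at most $1/R$. It contains a specified nonzero feature, and no other, with probability at least $1/(2Rn_1)$.

### 1) Part (b)

Whether a pair is skipped is decided before its batch is drawn, so the batches of the stored pairs are independent. The probability that $M$ consecutive batches contain more than $D$ nonzero features in total is at most $(M/R)^{D+1}$. With probability $1-o(1)$, this never occurs during the first $R^D$ steps.

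On that event, all but $D$ pairs in each memory have $\delta_i=1$. For the others, $\delta_i^{-2}$ is at most the condition number of the sampled Hessian, which is at most $R^{54}$. Since $g_i\le\nu$ and $G_i\le1/\delta_i$, Lemma 1 gives
$$\|\eta\beta H_r\|\le(M+1)\,\nu R^{54D}\le(M+1)R^{-D}.$$
The same bound holds for $H_0$. While the iterates stay within distance $1/2$ of $x^0$, we have $\|v_t\|\le4\beta$. They therefore stay in this ball for $R^D/(8M+8)$ steps, which proves (b).

### 2) Part (a) for $\nu\ge3$

Condition on $\mathcal L_t$ and on all Hessian batches up to time $t$ containing only zero features. This event has probability at least $2^{-t}(1-1/R)^t$. On it, $H_r=I/\mu$ for $r\ge1$, and the conditional mean of $x_t$ is
$$(1-\eta\beta)^{\Upsilon+1}(1-\nu)^{t-\Upsilon-1}x^0 .$$
Since $\eta\beta<1$, Jensen's inequality gives $\mathbb E\|x_t\|^2\to\infty$.

### 3) Part (a) for $R^{6-M}\le\nu<3$

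We describe events on which the odd periods are amplifiers and the even periods are kicks. We then compare their probability with the growth that they cause.

*Gradient batches.* Write $\hat A=\nabla^2f_{\mathcal B_t}$, so that $0\preceq\hat A\preceq2\beta I$. Call the batch *good* if $\hat A_{11}\ge0.99\beta$ and $|\hat A_{12}|\le0.01\beta$. This has probability bounded below by an absolute constant. For $b$ above an absolute constant, use Chebyshev's inequality. For smaller $b$, require every sampled feature to be zero or to have $|\vartheta|\le\Phi$, which has probability at least $4^{-b}$.

Suppose that the following property holds:

**(P)** All iterates so far are within sine $5\cdot10^{-4}$ of the horizontal axis, and $\|x_j\|\le1.1\|x_t\|$ for $j\le t$.

Then a good batch gives
$$v_t=\hat A(x_t-x^s)+\beta x^s=\beta(\alpha x_t+\xi),\qquad 0.9\le\alpha\le3.1,\quad \|\xi\|\le0.03\|x_t\|.$$
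So $v_t$ satisfies the conditions of Definition 1. We require all gradient batches to be good and all restarts to select the last iterate.

*Hessian batches.* A batch with one nonzero feature has Hessian $\mu(I+2^i\hat a\hat a^T)$, where $\|\hat a\|=1$. With $\sigma=|\hat a^Te_r|$,
$$g_r=\frac{\nu(1+2^i\sigma^2)}{1+2^{i+1}\sigma^2+4^i\sigma^2},\qquad \delta_r^2=\frac{(1+2^i\sigma^2)^2}{1+2^{i+1}\sigma^2+4^i\sigma^2}.$$
Say that such a batch *meets the target* $(\bar g,\bar\delta)$ if $\bar g\le2^{-i}\nu<2\bar g$ and $\bar\delta\le\sigma\le1.2\bar\delta$. Our targets will satisfy
$$\nu R^{-53}\le\bar g=o(\nu\bar\delta^2). \tag{20}$$
Then a suitable $i$ is available, and $g_r=(1+o(1))2^{-i}\nu$ and $\delta_r=(1+o(1))\sigma$. Reflecting $\hat a$ in the line of $e_r$ reflects $u_r$, so we may also prescribe the side of $u_r$.

*Targets.* Put $B=\lfloor(M-1)/2\rfloor$ and
$$X=R^{6/\Upsilon},\qquad \delta=R^{-26},\qquad g=\nu R^{-53},\qquad K=(XR/\nu)^{1/(2B)}.$$
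The range of $\nu$ gives $(R/3)^{1/(2B)}\le K\le R$.

For odd $r$, let $k_r$ be the number of odd $i\ge3$ with $r_0\le i<r$. Set $\ell_r=gK^{2k_r}/\delta^2$, except that a value in $[\zeta^2,\zeta^{-2}]$ is replaced by $\zeta^{-2}$. These levels are nondecreasing, and
$$\ell_1=\nu/R,\qquad \ell_{r+2}\lesssim K^2\ell_r,\qquad \ell_r=X\quad(r\ge M+2).$$
Let $h(\ell)=\max\{\ell,\ell^{\Upsilon-1}\}$ and $\bar\delta_1=\delta$. For even $r$, put $r_1=\max\{1,r-M+2\}$ and
$$\bar\delta_{r+1}^2=\frac g{\ell_{r+1}}\prod_{j=r_1}^{r-1}G_j^2,\qquad \bar g_r=\frac{K\bar\delta_{r+1}h(\ell_{r+1})}{\Pi_r}.$$
Both numbers are known before batch $r$ is drawn. We require the odd batches to meet $(g,\bar\delta_r)$ and the even batches to meet $(\bar g_r,0.6)$. In an even period, we choose the side of $u_r$ so that $p_r$ turns the line of $s_{r+1}$ toward the horizontal axis.

*Induction.* The steps that use $H_0$ have length $O(\nu\mu)$. Hence period 1 is a slow amplifier, and $\|q_0\|=o(\delta\|p_1\|)$. Since $V_1=g_1$, the two coefficients in (19) have ratio $1+o(1)$. Thus $G_1=\frac12+o(1)$.

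We maintain (P), the prescribed types of the periods, and the following properties. Later amplifiers have gain at least $1$. Kicks satisfy $w_r\le g\le g_r$ and $\lambda_r\le h(\ell_{r+1})$, and both $G_r$ and $\tau_{r+1}/|e_r\wedge q_r|$ lie in $[\frac12,\frac32]$.

Under these properties, (7) gives $V_r\asymp V_r+g_r\asymp g_r\Pi_r$, with constants depending only on $M$. Hence $\lambda_r\asymp\ell_r$ for odd $r$, again with constants depending only on $M$. For small $\zeta$, it follows that $\lambda_r\le\zeta$ or $\lambda_r\ge1/\zeta$. For even $r$, Lemma 2 gives
$$\tau_{r+1}\asymp K\bar\delta_{r+1}h(\ell_{r+1})\|z_r\|,\qquad \|s_{r+2}\|\asymp h(\ell_{r+1})\|z_r\|.$$
So $G_{r+1}\asymp K$ by (8), with constants that do not depend on the earlier gains. Consequently, every amplifier has $\delta_r\asymp\bar\delta_r\asymp\delta$ and $\phi_r\lesssim K\delta$.

For the next kick $r$, we now have
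$$\lambda_r\asymp K\delta\,h(\ell_{r+1})=o(1),\qquad \|q_{r-1}\|\asymp\min\{\ell_{r-1},1\}\|z_r\|,\qquad \tau_r\lesssim K\delta\|q_{r-1}\|.$$
By (10),
$$\phi_r\lesssim K^3\delta X^{\Upsilon-1}\le\Phi/X. \tag{21}$$
The product $\Pi_r$ contains at most one more gain than the product that defines $\bar\delta_{r+1}$. Therefore
$$R^{25}\le\frac1{K\delta}\lesssim\frac{\bar g_r}g\lesssim\frac{KX^\Upsilon}\delta\le R^{33}.$$
This verifies (20) and $g_r\ge g$, and together with (21) it gives $w_r\lesssim g/R$. The other properties of the kick follow from (5), (10) and (21).

We also check that the line of $e_r$ stays within angle $\Phi/2$ of the horizontal axis. During the first $M+3$ updates it turns by $O(\Phi/X)$ in total. In each later block of a kick and an amplifier, $p_r$ contributes a turn toward the axis of order $K\delta X^{\Upsilon-1}\le\Phi/X$. All other contributions are $O(K\delta)$, which is of smaller order. The angle therefore remains $O(\Phi/X)$.

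Finally, there are at most $M+2$ periods before the first fast amplifier, and each of their steps has relative length at most $4\zeta$. Afterwards, Lemma 2(b) applies in every second period, and each kick has relative displacement $o(1)$. This preserves (P) and alignment, and completes the induction.

*Probability and growth.* A kick target admits one value of $i$ and a constant fraction of the angles. Its conditional probability is therefore $\gtrsim1/(R\log R)$.

An amplifier target admits one value of $i$ and an arc of angles of length $\asymp\delta$. This arc lies within $\Phi$ of the vertical direction, where the listed angles have spacing $\asymp R^{-27}$. It thus contains a fraction $\gtrsim R^{-9}$ of the list, and the conditional probability is $\gtrsim R^{-10}/\log R$.

The gradient batches and the restarts cost a constant factor per step. Hence all requirements hold through $2k$ periods with probability at least
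$$c'\,(cR^{-11}/\log^2R)^k,$$
where $c'>0$ does not depend on $k$. On this event, each block after the first $M+3$ periods multiplies $\|x_t\|^2$ by at least $cX^{2\Upsilon}=cR^{12}$. For large $R$, the product of the two rates exceeds $2$. Together with (P), this gives $\mathbb E\|x_t\|^2\to\infty$. Since $f(x)-f^*=\beta\|x\|^2/2$, part (a) follows. ∎

## References

[1] R. Zhao, W. B. Haskell, and V. Y. F. Tan, "Stochastic L-BFGS: Improved convergence rates and practical acceleration strategies," arXiv:1704.00116, 2017.

[2] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[3] L. Xiao and T. Zhang, "A proximal stochastic gradient method with progressive variance reduction," *SIAM J. Optim.*, vol. 24, 2014.

[4] D. C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Math. Program.*, vol. 45, 1989.

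[5] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, "A stochastic quasi-Newton method for large-scale optimization," *SIAM J. Optim.*, vol. 26, 2016.

[6] P. Moritz, R. Nishihara, and M. I. Jordan, "A linearly-convergent stochastic L-BFGS algorithm," in *Proc. AISTATS*, 2016.

[7] R. M. Gower, D. Goldfarb, and P. Richtárik, "Stochastic block BFGS: Squeezing more curvature out of data," in *Proc. ICML*, 2016.

[8] A. Jalilzadeh, A. Nedić, U. V. Shanbhag, and F. Yousefian, "A variable sample-size stochastic quasi-Newton method for smooth and nonsmooth stochastic convex optimization," arXiv:1804.05368, 2018.

[9] D. Li, "On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism," arXiv:2607.05836, 2026.

[10] Z. Frangella, P. Rathore, S. Zhao, and M. Udell, "PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates," arXiv:2309.02014, 2023.

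[11] Y. Arjevani and O. Shamir, "Oracle complexity of second-order methods for finite-sum problems," in *Proc. ICML*, 2017.

[12] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, vol. 13, 2002.

[13] W. F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions," *Math. Program.*, vol. 99, 2004.
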